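\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\lp}{\lesssim_{\ell}}

\title{Flow-based sampling with a learned velocity field has\\ Wasserstein complexity $\Theta(\log^2 d/\log\log d)$ under Gaussian tails}
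\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng and Wang bound the Wasserstein complexity of the Euler scheme for the F\"ollmer flow by $O(\sqrt d)$, assuming a target with Gaussian tails and a learned velocity field that is Lipschitz and accurate in $L^2$. We determine how far a change of solver can improve this bound. Under the same assumptions and at fixed accuracy, the optimal number of velocity evaluations is $\Theta(\log^2 d/\log\log d)$.

The lower bound holds for every solver that stays in the linear span of its initial noise and the velocities it has received, with arbitrary adaptive or randomized times and coefficients. With fewer evaluations, the error can be $d^{0.49}$ on a fixed Gaussian target of condition number $3/2$, for which $O(\log d)$ exact evaluations would suffice. The proof exhibits a Gram determinant that must grow by $\exp(\Omega(\log^2 d))$ in total and grows by at most a power of $\log d$ per evaluation. A Picard iteration with localized quadrature weights attains the bound on the whole Gaussian tail class.
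\end{abstract}

\section{Introduction}
A flow-based generative model draws one Gaussian vector and moves it along an ODE whose velocity field has been learned from data. The cost of a sample is the number of evaluations of that field. In high dimension, even a small relative error of the solver produces a large Wasserstein error, because the trajectory typically has length of order $\sqrt d$.

\citet{MW} study this cost for the F\"ollmer flow under three hypotheses: the target has Gaussian tails, the learned field is accurate in $L^2$ along the true marginals, and the learned field is Lipschitz. Their bound is $O(\sqrt d/\epsilon_0)$ Euler steps for accuracy $\epsilon_0$ in $\W_2$. They take a Gaussian lower bound of \citet{GNZ} as evidence that $\sqrt d$ is intrinsic. That lower bound, however, concerns a particular discretization. With the exact field and a suitable solver, a well-conditioned Gaussian needs only $\Theta(\log d)$ evaluations \citep{BKHOP}.

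The three hypotheses describe a weaker oracle than the exact field. The learned field is reliable where the marginal has its mass, and its error may grow in proportion to the distance from there. A solver therefore needs an accurate position to obtain an accurate velocity, and accurate velocities to obtain an accurate position. \textbf{The main result of this paper} is that breaking this circle takes $\Theta(\log^2d/\log\log d)$ evaluations.

\subsection{Related work}
\underline{Convergence bounds}
The Gaussian tail assumption was used for diffusion samplers by \citet{WW} and for flows by \citet{MW}. \citet{St} obtains the rate $\sqrt d/N$, up to logarithms, under weak log-concavity. Building on the collocation method of \citet{LSV}, \citet{GCS} obtain dimension-free, high-accuracy bounds for a compactly supported law convolved with an isotropic Gaussian. They assume a Lipschitz score estimate with sub-exponential error. \citet{CCDR} reach high accuracy under $L^2$ error with a stochastic sampler. Our upper bound is also a Picard iteration. Its role is to match the lower bound, including the factor $\log\log d$.

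\noindent\underline{Lower bounds}
The closest result is due to \citet{BKHOP}. For Gaussians of condition number $\kappa$ and exact scores, they show that span algorithms with predetermined coefficients have complexity $\Theta(\log\kappa\,\log(\sqrt d/\epsilon_0))$ in total variation. This sharpens an upper bound of \citet{Liu}, who leaves robustness to learned-score error open. For the gradient of the unsmoothed potential, $\Omega(\log d)$ queries are needed for Gaussians \citep{CDLLN} and $\exp(\Omega(\log^{1/3}d))$ for strongly log-concave targets \citep{ZS}. \citet{XP} prove a $\widetilde\Omega(\sqrt d)$ bound for inexact scores, on a class of targets with no dimension-free Gaussian tail condition. \citet{Zhou} shows that small $L^2$ error alone does not give Wasserstein convergence, because rare trajectories can escape. We know of no earlier lower bound beyond $\log d$ for general solvers under the hypotheses of \citet{MW}. Table~\ref{tab} compares the results that apply to this setting.

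\noindent\underline{Origins of the techniques}
The span restriction is standard in optimization \citep{Nes}. A field that is correct on a solution curve and reacts linearly to deviations from it is the idea behind the test equation of \citet{PR}. Following a determinant through rank-one updates is familiar from linear bandits \citep{APS}. The exponent $\log^2 d$ reflects the metric entropy of analytic functions \citep{KT}. Picard iteration at Chebyshev points goes back to \citet{CN}, and our quadrature kernel is a periodic analogue of the Gaussian-regularized sinc kernel \citep{Qian}.

\begin{table}[ht]
\caption{Number of velocity evaluations at fixed accuracy and fixed conditioning.}
\label{tab}
\begin{center}
\begin{tabular}{lllll}
\bf Target&\bf Field&\bf Solver&\bf Complexity&\bf Result\\ \hline
G-tail&learned&Euler&$O(\sqrt d)$&\citet{MW}\\
Gaussian$^*$&exact&non-adaptive span&$\Theta(\log d)$&\citet{BKHOP}\\
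Gaussian&learned&every span sampler&$\Omega(\log^2d/\log\log d)$&Theorem~\ref{thm:lower}\\
G-tail&learned&scheme \eqref{eq:picard}&$O(\log^2d/\log\log d)$&Theorem~\ref{thm:upper}
\end{tabular}
\end{center}
{\footnotesize $^*$ In total variation. The other rows are in $\W_2$.}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove that every span sampler needs $\Omega(\log^2d/\log\log d)$ evaluations of a learned field, even on a known Gaussian target and even for accuracy $d^{0.49}$ (Theorem~\ref{thm:lower}). The hard field is smooth, and its error is small both in $L^2$ and in Lipschitz norm. Thus the logarithmic complexity of exact Gaussian sampling does not survive any fixed learning error.
\item We match this bound on the Gaussian tail class with a non-adaptive solver that does not know the tail covariance (Theorem~\ref{thm:upper}). This settles the optimal dependence on the dimension (Corollary~\ref{cor}).
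\item We show that a second Gaussian vector reduces the cost on the hard instances to $O(\log d)$ at accuracy $O(d^{1/4})$ (Proposition~\ref{prop:two}). The lower bound thus separates flow-based solvers from samplers that inject noise.
\end{itemize}

\section{Flow-based Model}
\paragraph{F\"ollmer flow}
Let $\nu$ be the target, $C$ a positive-definite matrix and $\gamma_C=\mathcal N(0,C)$. Write $p_t$ for the law of $tX+\sqrt{1-t^2}\,Z$, where $X\sim\nu$ and $Z\sim\gamma_C$ are independent. The F\"ollmer flow is
\begin{equation}\label{eq:flow}
\dot X_t=V(t,X_t),\qquad X_0=Z,\qquad V(t,x)=\frac{x+C\nabla\log p_t(x)}{t},
\end{equation}
with $V(0,\cdot)$ defined by continuity. Under Assumption~\ref{as:tail} below it is well posed and $X_t\sim p_t$, so $X_1\sim\nu$. A sampler has access to a learned field $\tV$ in place of $V$.

\begin{definition}[Span sampler]\label{def}
A span sampler with $N$ evaluations draws $Z\sim\gamma_C$. For $k=1,\dots,N$ it chooses a time $t_k\in[0,1]$ and a point $Y_k\in\cS_{k-1}$ and receives $\tV(t_k,Y_k)$, where
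\[
\cS_k=\spn\{Z,\tV(t_1,Y_1),\dots,\tV(t_k,Y_k)\}.
\]
It outputs a point $Y\in\cS_N$. Each choice is an arbitrary measurable function of $Z$, the earlier replies and independent auxiliary randomness. The sampler is non-adaptive if its times and linear coefficients are fixed in advance.
\end{definition}

Times may repeat or move backwards, and the coefficients may be arbitrarily large. The definition covers explicit Runge--Kutta and multistep methods of any order, exponential integrators with scalar coefficients, Picard iteration, adaptive step control and randomized midpoints. It also covers every deterministic rule that commutes with orthogonal transformations. Indeed, the reflection across $\cS_k$ fixes the inputs of such a rule, so it must fix the next point.

\paragraph{General Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a random vector, $\|Y\|_{L^2}=(\E|Y|^2)^{1/2}$. For a function on an interval, $\|P\|_I=\sup_I|P|$. The symbol $\lesssim$ hides a constant depending at most on the parameters $\kappa,L,K$ introduced below.

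\section{Main results}
We first state the hypotheses, which are Assumptions 3.7, 3.12 and 3.13 of \citet{MW} with the constants named. The last two are needed only at times that the sampler may query.

\begin{assumption}[G-tail]\label{as:tail}
The density of $\nu$ is proportional to $\exp(-\frac12x^TA^{-1}x+h(x))$ with $h\in C^2(\R^d)$. The matrix $A$ is symmetric and commutes with $C$, and
\[
\kappa^{-1}C\preceq A\preceq\kappa C,\qquad \|C\|\le\kappa,\qquad \sup_x|\sqrt C\nabla h(x)|\le L,\qquad \sup_x\|C\nabla^2h(x)\|\le L .
\]
\end{assumption}
\begin{assumption}[Accuracy of the learned field]\label{as:acc}
$\|\tV(t,\cdot)-V(t,\cdot)\|_{L^2(p_t)}\le\epsilon$.
\end{assumption}
\begin{assumption}[Regularity of the learned field]\label{as:lip}
$\Lip\tV(t,\cdot)\le Kt$.
\end{assumption}

\subsection{Lower bound for span samplers}
\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2)$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $C=I_d$. There is a target $\nu=\mathcal N(0,A)$ with $I_d\preceq A\preceq\frac32I_d$, depending only on $d$, such that for every $\epsilon\in[d^{-c},1]$ and every span sampler with
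\[
N\le\frac{c\log^2d}{\log\log d+\log(1/\epsilon)},
\]
some smooth field $\tV$ on $[0,1]\times\R^d$ satisfies
\begin{equation}\label{eq:small}
\|(\tV-V)(t,\cdot)\|_{L^2(p_t)}\le\epsilon t,\qquad \Lip(\tV-V)(t,\cdot)\le\epsilon t,\qquad t\in[0,1],
\end{equation}
and leads to an output $Y$ with
\[
\W_2(\Law(Y),\nu)\ge\W_1(\Law(Y),\nu)\ge d^{1/2-\eta}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

This instance satisfies the three assumptions with $\kappa=\frac32$, $L=0$ and $K=\frac12+\epsilon$. The sampler may be designed with full knowledge of $A$. Returning $Z$ without any evaluation has error at most $\sqrt d/4$, so below the threshold the evaluations gain at most a factor $d^{\eta}$.

The proof has three steps. First, we build a field that measures how far a query is from the true trajectory and writes this deviation, multiplied by a random matrix, into spare coordinates. Contamination of those coordinates counts as a deviation at later queries, and linear combinations cannot cancel it. Second, we show that an accurate point of the span yields an accurate quadrature rule, whose weight at each time is limited by the accuracy already attained at that time. Third, we test this rule on squares of polynomials of degree about $\log d$. Each evaluation then multiplies an associated Gram determinant by at most $(\log d/\epsilon)^{O(1)}$, while an accurate output requires a total factor $\exp(\Omega(\log^2d))$.

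\subsection{Matching upper bound under Gaussian tail assumption}
For an integer $J\ge1$ put $\vartheta_j=j\pi/(3J)$ and $s_j=(1-\cos\vartheta_j)/2$, and define
\begin{equation}\label{eq:weights}
\mathcal K(u)=\cos^{2J}(u/2)\sum_{|l|\le2J}\cos(lu),\qquad
b_{ij}=\frac1{6J}\int_0^{\vartheta_i}\big[\mathcal K(u-\vartheta_j)-\mathcal K(u+\vartheta_j)\big]\,du .
\end{equation}
Starting from $Y_i^0=Z$, iterate
\begin{equation}\label{eq:picard}
Y_i^{k+1}=Z+\sum_{j=1}^{3J-1}b_{ij}\,\frac{\sin\vartheta_j}{2}\,\tV(s_j,Y_j^k),\qquad i=1,\dots,3J .
\end{equation}
Returning $Y^k_{3J}$ after $k$ sweeps is a non-adaptive span sampler with $N\le3Jk$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:tail}--\ref{as:lip} hold. There are $c_1>0$ and $J_0$, depending only on $\kappa,L,K$, such that for $J\ge J_0$ and $1\le k\le J$,
\[
\W_2(\Law(Y_{3J}^k),\nu)\lesssim\big(1+\sqrt{\Tr C}\big)\big(e^{-c_1J}+k^{-k/3}\big)+\frac1J+\epsilon .
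\]
In particular, for $\epsilon_0\in(0,1]$ and $m=\log((10+\Tr C)/\epsilon_0)$, the error is at most $\epsilon_0+O(\epsilon)$ with
\[
N=O\Big(\big(m+\epsilon_0^{-1}\big)\frac{m}{\log m}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The part of the trajectory that grows with the dimension is analytic in time, and the rest has dimension-free time regularity. The factor $\cos^{2J}(u/2)$ suppresses the influence of later nodes on earlier ones. This gives the superlinear decay $k^{-k/3}$, and with it the denominator $\log m$.

\subsection{Optimal complexity}
\begin{corollary}\label{cor}
Let $C=I_d$ and fix $\kappa\ge\frac32$, $L\ge0$, $K\ge1$ and $\epsilon_0\in(0,1]$. Fix also $\epsilon\in(0,c_2\epsilon_0]$, where $c_2=c_2(\kappa,L,K)\in(0,\frac12]$ is small enough. Let $N^*(d)$ be the least $N$ for which some span sampler attains $\W_2$ error at most $\epsilon_0$ on every pair $(\nu,\tV)$ satisfying Assumptions~\ref{as:tail}--\ref{as:lip}. Then
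\[
N^*(d)=\Theta\Big(\frac{\log^2d}{\log\log d}\Big)\qquad\text{as }d\to\infty .
\]
\end{corollary}
This follows from Theorem~\ref{thm:lower} with $\eta=\frac14$ and Theorem~\ref{thm:upper} with $\epsilon_0/2$. In particular, neither adaptivity nor knowledge of the target improves the order. The lower bound also holds for the $1$-rectified flow (Appendix~\ref{app:rect}).

Definition~\ref{def} allows one Gaussian vector, as in a flow-based model. Theorem~\ref{thm:lower} becomes false if two are allowed.

\begin{proposition}[A second Gaussian vector]\label{prop:two}
Let $C=I_d$ and $\nu=\mathcal N(0,A)$, with $A$ unknown and $I_d\preceq A\preceq\frac32I_d$. Suppose \eqref{eq:small} holds with $\epsilon\le\frac14$. A non-adaptive sampler that starts from the span of two independent standard Gaussian vectors attains $\W_2$ error $O(d^{1/4})$ with $O(\log d)$ evaluations.
\end{proposition}
The proof is in Appendix~\ref{app:two}. Open questions are collected in Appendix~\ref{app:concl}.

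\appendix
\section*{Appendix}
\section{Statements of Referenced Theorems}
Besides standard Gaussian concentration, the proofs use the following classical results.

\begin{proposition}[Markov, Bernstein, Jackson; see \citealp{DL}]\label{prop:poly}
Let $P$ be a real polynomial of degree at most $k$, where $k\ge1$, and let $I=[a,b]$.
\begin{enumerate}
\item[(i)] $\|P'\|_I\le2k^2|I|^{-1}\|P\|_I$. Integrating near a maximum of $|P|$ gives $\|P\|_I\le4k^2|I|^{-1}\int_I|P|$.
\item[(ii)] If $z\in\mathbb C$, $\tau\ge0$ and $|z-a|+|z-b|\le|I|\cosh\tau$, then $|P(z)|\le e^{k\tau}\|P\|_I$.
\item[(iii)] For each $J\ge1$ there is an even, nonnegative trigonometric polynomial of degree at most $J$ whose integral over $[-\pi,\pi]$ is $1$ and whose first absolute moment there is $O(1/J)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[\citealp{DS}, Thm.~II.13]\label{prop:sv}
For $k\le k'$, the singular values of a $k'\times k$ matrix with independent $\mathcal N(0,1)$ entries all lie within $\sqrt k+u$ of $\sqrt{k'}$, with probability at least $1-2e^{-u^2/2}$.
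\end{proposition}

\begin{proposition}[\citealp{Stein}, Ch.~III, Thm.~1 and its proof]\label{prop:stein}
A strongly continuous semigroup $(T_\tau)$ of self-adjoint Markov operators on a probability space extends to an analytic family of contractions of $L^4$ on the sector $|\arg\tau|<\pi/4$. By Cauchy's estimate, $\|T_{\tau+1}-T_\tau\|_{L^4\to L^4}\le2/\tau$ for $\tau>0$.
\end{proposition}
The last bound also holds for $\R^d$-valued functions $f$: apply it to $\langle f,\xi\rangle$ and average fourth powers over $\xi\sim\mathcal N(0,I_d)$.

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Throughout, $d$ is large in terms of $\eta$. Set
\[
\ell=\lceil\log d\rceil,\qquad M=\ell^7,\qquad B=\ell^{10},\qquad n=\Big\lfloor\frac d{(M+1)(B+1)}\Big\rfloor,\qquad \mu=\epsilon\ell^{-18}.
\]
Then $n\ge d\ell^{-18}$, and $N\le\ell^2$ provided $c\le1$. We write $a\lp b$ if $a\le(\ell/\epsilon)^{O(1)}b$ with an absolute constant in the exponent. All $o(1)$ terms are uniform over samplers and over $\epsilon$.

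\paragraph{The target and the learned field}
Split $x\in\R^d$ into signal blocks $x_i\in\R^n$ and spare blocks $w_i\in\R^{B\times n}$, for $0\le i\le M$, and leftover coordinates. Put
\[
a_i=\frac i{2M},\qquad y_i(t)=\sqrt{1+a_it^2}\in[1,\tfrac54],\qquad u_i=\frac{x_i}{|x_i|}.
\]
Let $A$ equal $1+a_i$ on the block $x_i$ and $1$ on all other coordinates. Under $p_t$ the coordinates are independent, with variance $y_i(t)^2$ on $x_i$ and $1$ elsewhere. The $x_i$ block of $V(t,x)$ is $ta_iy_i(t)^{-2}x_i$, and all other components vanish.

Fix a smooth $\rho:\R\to[0,1]$ that equals $1$ on $[\frac34,\frac32]$ and has support in $(\frac12,2)$. Define
\[
\chi(x)=\prod_{i=0}^M\rho\Big(\frac{|x_i|}{\sqrt n}\Big)\rho\Big(\frac{|w_i|}{\sqrt{Bn}}\Big),\qquad
\Phi_i(t,x)=\begin{pmatrix}\chi\,u_i^T\\ \chi\,(x_i-\sqrt n\,y_i(t)u_i)^T\\ (1-\chi)\,x_i^T\\ \chi\,w_iu_iu_i^T\end{pmatrix}\in\R^{(B+3)\times n}.
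\]
Terms with a factor $\chi$ are set to zero where $\chi=0$, so $\Phi_i$ is smooth. Given matrices $G_t\in\R^{B\times(B+3)}$, let
\begin{equation}\label{eq:field}
\tV=V+\mathcal E,\qquad\text{the $w_i$ block of }\mathcal E(t,x)\text{ being }\mu t\,G_t\Phi_i(t,x),
\end{equation}
and let all other components of $\mathcal E$ be zero.

\begin{lemma}[Admissibility]\label{lem:adm}
If $\|G_t\|\le3\sqrt B$ for all $t$, then \eqref{eq:small} holds.
\end{lemma}
\begin{proof}
We have $|\nabla\chi|\lesssim\sqrt{M/n}$. On the support of $\chi$, the maps $u_i$, $x_i$, $\sqrt n\,y_i(t)u_i$ and $w_iu_iu_i^T$ have size $O(\sqrt{Bn})$ and derivative of norm $O(\sqrt B)$. Hence $\Lip\Phi_i(t,\cdot)\lesssim\sqrt{BM}$, and $\Lip\mathcal E(t,\cdot)\lesssim\mu tBM$.

Under $p_t$ we have $\E(|x_i|-\sqrt n\,y_i(t))^2\le2y_i(t)^2\le3$ and $\E|w_iu_i|^2=B$. The probability that $\chi\ne1$ is $O(M)e^{-\Omega(n)}$, so $\E(1-\chi)^2|x_i|^2\le1$ by Cauchy--Schwarz. Thus $\E|\Phi_i|^2\le B+5$ and $\|\mathcal E(t,\cdot)\|_{L^2(p_t)}\lesssim\mu tBM$. Finally, $\mu BM=\epsilon/\ell$.
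\end{proof}

\paragraph{Coordinates on the span}
Let $z_i$ be the signal blocks of $Z$ and $\hat z_i=z_i/|z_i|$. Since $\mathcal E$ has no signal component, induction on $k$ shows that every $x\in\cS_k$ satisfies
\begin{equation}\label{eq:rational}
x_i=\frac{P(a_i)}{Q(a_i)}\,z_i\quad(0\le i\le M),\qquad Q(a)=\prod_{j\le k}(1+t_j^2a),
\end{equation}
for some polynomial $P$ of degree at most $k$. Define the linear maps
\[
\xi_i(x)=\langle x_i,\hat z_i\rangle\in\R,\qquad e_i(x)=w_i\hat z_i\in\R^B .
\]
By \eqref{eq:rational}, $x_i=\xi_i(x)\hat z_i$ on $\cS_N$. Therefore
\[
\Phi_i(t_j,Y_j)=\phi_{j,i}\,\hat z_i^T\qquad\text{for a vector }\phi_{j,i}\in\R^{B+3},
\]
and the $j$th reply depends on $G_{t_j}$ only through the products $G_{t_j}\phi_{j,i}$.

We first analyze an \emph{ideal run}. Let $G^1,\dots,G^N$ be independent matrices with $\mathcal N(0,1)$ entries, independent of the sampler's randomness. If $s$ is the $r$th distinct time queried, set $G_s=G^r$ and reply according to \eqref{eq:field}. We pass to a fixed smooth field at the end. Sums over $s$ below range over distinct query times.

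\begin{lemma}[No cancellation]\label{lem:good}
With probability $1-o(1)$, the ideal run has the following properties.
\begin{enumerate}
\item[(a)] $\big||z_i|-\sqrt n\big|\le\ell$ and $|e_i(Z)|\le2\sqrt B$ for all $i$.
\item[(b)] $\|G^r\|\le3\sqrt B$ for all $r$.
\item[(c)] $|\sum_sG_sv_s|^2\ge\sum_s|v_s|^2$ whenever $v_s\in\spn\{\phi_{j,i}:t_j=s,\ 0\le i\le M\}$ for each $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gaussian concentration, Proposition~\ref{prop:sv} and a union bound give (a) and (b).

For (c), condition on the sampler's randomness, including $Z$, and reveal the products $G_{t_j}\phi_{j,i}$ one at a time. Each pair $(t_j,\phi_{j,i})$ is determined by earlier products. If $\phi_{j,i}$ lies in the span of the earlier inputs to the same matrix, its product is already known. Otherwise let $v$ be its normalized component orthogonal to those inputs. Conditionally on the past, $G_{t_j}v$ has law $\mathcal N(0,I_B)$.

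These new vectors form an initial segment of a sequence of $N(M+1)\le2\ell^9$ independent standard Gaussian vectors in $\R^B$. Since $B=\ell^{10}$, the matrix of the whole sequence has smallest singular value at least $1$ with probability $1-o(1)$. For each $s$ the vectors $v$ form an orthonormal basis of the span in (c), which proves (c).
\end{proof}

Until the last paragraph of this subsection, fix a run with properties (a)--(c). The argument on this event is deterministic.

\begin{lemma}[Common sign]\label{lem:sign}
If $x\in\cS_N$ and $\frac12\sqrt n\le|x_i|\le2\sqrt n$ for all $i$, then the numbers $\xi_0(x),\dots,\xi_M(x)$ have the same sign.
\end{lemma}
\begin{proof}
In \eqref{eq:rational} we have $\frac14\le|P(a_i)|/Q(a_i)\le4$. Let $I\subset[0,\frac12]$ consist of $\ell^5$ consecutive cells $[a_i,a_{i+1}]$, so $|I|=1/(2\ell^2)$, and let $Q_*=\min_IQ$. As $0\le Q'/Q\le\ell^2$, we have $Q\le2Q_*$ on $I$. Hence $Q_*/4\le|P|\le8Q_*$ at the grid points of $I$.

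By Proposition~\ref{prop:poly}(i), $P$ varies by at most $2\|P\|_I/\ell$ on each cell. It follows that $\|P\|_I\le16Q_*$, and then that $P$ varies by at most $32Q_*/\ell<Q_*/2$ on each cell. So adjacent values $P(a_i)$ in $I$ have the same sign. Every cell lies in such an interval $I$.
\end{proof}

Put $\chi_j=\chi(Y_j)$. If $\chi_j>0$, let $\sigma_j$ be the common sign for $Y_j$, and otherwise let $\sigma_j=1$. Then
\begin{equation}\label{eq:phi}
\phi_{j,i}=\Big(\sigma_j\chi_j,\ \ \chi_j\xi_i(Y_j)-\sigma_j\chi_j\sqrt n\,y_i(t_j),\ \ (1-\chi_j)\xi_i(Y_j),\ \ \chi_je_i(Y_j)\Big).
\end{equation}
Write $\phi_j=(\phi_{j,i})_{i=0}^M$. For a linear combination $f=(f_i)_{i=0}^M$ of the $\phi_j$, the first entry of $f_i$ does not depend on $i$. Call it $\alpha(f)$, and put $\|f\|=\max_i|f_i|$. Define
\[
\omega_k(s)=\max\big\{|\alpha(f)|:\ f\in\spn\{\phi_j:j\le k,\ t_j=s\},\ \|f\|\le1\big\}\in[0,1].
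\]
This number measures the best accuracy available at time $s$ after $k$ evaluations. It vanishes if $s$ has not been queried, and the $k$th evaluation can change it only at $s=t_k$, by increasing it.

\paragraph{From accurate points to quadrature rules}
Call a pair $(x,\alpha)\in\R^d\times\R$ \emph{accurate at time $t$} if
\[
|\alpha|\le1,\qquad|\xi_i(x)-\alpha\sqrt n\,y_i(t)|\le1,\qquad|e_i(x)|\le1\qquad(0\le i\le M).
\]

\begin{lemma}\label{lem:quad}
Let $x\in\cS_k$ and let $(x,\alpha)$ be accurate at time $t$. There are numbers $b_s$ with $|b_s|\lp\omega_k(s)$ such that the functional
\[
\cL(g)=\frac\alpha2\int_0^{t^2}g(v)\,dv-\sum_sb_s\,g(s^2)
\]
satisfies $|\cL(g_{a_i})|\lp n^{-1/2}$ for all $i$, where $g_a(v)=a/\sqrt{1+av}$.
\end{lemma}
\begin{proof}
Write $x=\lambda_0Z+\sum_{j\le k}\lambda_j\tV(t_j,Y_j)$, and set
\[
f^s=s\sum_{j\le k,\ t_j=s}\lambda_j\phi_j,\qquad b_s=\alpha(f^s).
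\]
Since $a_0=0$, we have $\xi_0(x)=\lambda_0|z_0|$. Accuracy and (a) give $|\lambda_0|\le2$ and
\begin{equation}\label{eq:seed}
\big|\lambda_0|z_i|-\alpha\sqrt n\big|\le1+4\ell\qquad\text{for all }i .
\end{equation}
The spare blocks satisfy $e_i(x)=\lambda_0e_i(Z)+\mu\sum_sG_sf_i^s$. By accuracy, (a) and (c),
\[
\|f^s\|\le(1+4\sqrt B)/\mu\lp1 .
\]
In particular $|b_s|\le\|f^s\|\,\omega_k(s)\lp\omega_k(s)$.

By \eqref{eq:phi}, the second and third entries of $f_i^s$ add up to $s\sum_{t_j=s}\lambda_j\xi_i(Y_j)-b_s\sqrt n\,y_i(s)$. This difference therefore has absolute value $\lp1$. The signal blocks satisfy
\[
\xi_i(x)=\lambda_0|z_i|+\sum_s\frac{a_i}{y_i(s)^2}\;s\sum_{j\le k,\ t_j=s}\lambda_j\xi_i(Y_j).
\]
Using \eqref{eq:seed}, accuracy and $k\le\ell^2$, we obtain
\[
\sqrt n\,\Big|\alpha\,(y_i(t)-1)-\sum_sb_s\frac{a_i}{y_i(s)}\Big|\lp1 .
\]
This is the claim, because $y_i(t)-1=\frac12\int_0^{t^2}g_{a_i}$ and $a_i/y_i(s)=g_{a_i}(s^2)$.
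\end{proof}

Choose $\beta\in(0,\frac13)$, depending only on $\eta$, such that $\beta'=2\beta+3\beta\log(2/\beta^2)$ satisfies $\beta'+6\beta\le\eta/8$. Set
\[
D=\lfloor\beta\ell\rfloor,\qquad\delta=n^{-1/2}e^{\beta'\ell}.
\]

\begin{lemma}\label{lem:mom}
The functional in Lemma~\ref{lem:quad} satisfies $|\cL(v^j)|\lp\delta$ for $0\le j<3D$.
\end{lemma}
\begin{proof}
Choose $T\lp1$ that bounds both the total variation of $\cL$ and $\sqrt n\max_i|\cL(g_{a_i})|$. For $a\in[0,\frac12]$,
\[
\cL(g_a)=\sum_{j\ge0}\binom{-1/2}{j}\cL(v^j)\,a^{j+1},\qquad\frac1{2j+1}\le\Big|\binom{-1/2}{j}\Big|\le1 .
\]
Let $F(a)$ be the truncation of this series at degree $\ell$. The remainder is at most $T2^{-\ell}\le Tn^{-1/2}$, so $|F(a_i)|\le2Tn^{-1/2}$. Since $2\ell^2/M\le\frac12$, Proposition~\ref{prop:poly}(i) gives $\|F\|_{[0,1/2]}\le4Tn^{-1/2}$.

On the circle $|a|=\beta^2/2$ we have $|a|+|a-\frac12|\le\frac12\cosh2\beta$. Proposition~\ref{prop:poly}(ii) and Cauchy's estimate now give, for $j+1\le3D\le\ell$,
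\[
|\cL(v^j)|\le(2j+1)\,(2/\beta^2)^{j+1}e^{2\beta\ell}\cdot4Tn^{-1/2}\le24DT\delta .\qedhere
\]
\end{proof}

\paragraph{The determinant}
For $q\in\R^D$ define a polynomial, nonnegative on $[0,1]$, and a positive-definite quadratic form by
\[
P_q(v)=v^D\Big(\sum_{l=0}^{D-1}q_lv^l\Big)^2,\qquad H_k(q)=\delta|q|^2+\sum_s\omega_k(s)P_q(s^2).
\]
The degree of $P_q$ is less than $3D$, and the absolute values of its coefficients sum to at most $D|q|^2$. Lemmas~\ref{lem:quad} and~\ref{lem:mom} therefore show that if $x\in\cS_k$ and $(x,\alpha)$ is accurate at time $t$, then
\begin{equation}\label{eq:key}
|\alpha|\int_0^{t^2}P_q\ \lp\ H_k(q)\qquad\text{for all }q\in\R^D .
\end{equation}

\begin{lemma}[One evaluation]\label{lem:step}
For $1\le k\le N$, $\det H_k\lp\det H_{k-1}$.
\end{lemma}
\begin{proof}
Put $t=t_k$. The form $H_k-H_{k-1}$ is positive semidefinite, has rank at most one, and is bounded by $\omega_k(t)P_q(t^2)$. So it suffices to prove
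\begin{equation}\label{eq:rankone}
\omega_k(t)P_q(t^2)\lp H_{k-1}(q).
\end{equation}
If $t^2\le1/\ell$, the left side is at most $D\ell^{-D}|q|^2$. For large $d$ this is at most $d^{-1/2}|q|^2\le\delta|q|^2$.

Suppose $t^2>1/\ell$. Let $f=\sum_{j\le k,\,t_j=t}\lambda_j\phi_j$ attain the maximum that defines $\omega_k(t)$, and set
\[
x=\sum_{j\le k,\ t_j=t}\lambda_j\chi_jY_j .
\]
This point lies in $\cS_{k-1}$, since $Y_1,\dots,Y_k$ do. By \eqref{eq:phi}, the first, second and fourth components of $f_i$ are $\alpha(f)$, $\xi_i(x)-\alpha(f)\sqrt n\,y_i(t)$ and $e_i(x)$. As $\|f\|\le1$, the pair $(x,\alpha(f))$ is accurate at time $t$. Thus \eqref{eq:key} gives $\omega_k(t)\int_0^{t^2}P_q\lp H_{k-1}(q)$. By Proposition~\ref{prop:poly}(i), $P_q(t^2)\le36D^2\ell\int_0^{t^2}P_q$, and \eqref{eq:rankone} follows.
\end{proof}

Put $r=d^{(1-\eta)/2}$, which is $o(\sqrt n)$, and
\[
\mathcal T=\big\{x:\ \big||x_i|-\sqrt n\,y_i(1)\big|\le r\ \text{ and }\ |w_iu_i|\le r\ \text{ for all }i\big\}.
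\]

\begin{lemma}\label{lem:out}
If $c$ is small enough in terms of $\eta$, then $\cS_N\cap\mathcal T=\emptyset$.
\end{lemma}
\begin{proof}
Suppose $x\in\cS_N\cap\mathcal T$, and let $\sigma$ be its common sign from Lemma~\ref{lem:sign}. Then $(x/r,\sigma/r)$ is accurate at time $1$, so $\int_0^1P_q\lp rH_N(q)$ by \eqref{eq:key}.

Write $\bar q(v)=\sum_lq_lv^l$. Parseval's identity and Proposition~\ref{prop:poly}(ii) give $|q|\le\max_{|v|=1}|\bar q(v)|\le14^D\|\bar q\|_{[1/2,1]}$. By Proposition~\ref{prop:poly}(i), and since $2\cdot14^2<e^6$,
\[
\int_0^1P_q\ \ge\ 2^{-D}\int_{1/2}^1\bar q^{\,2}\ \ge\ \frac{e^{-6D}}{32D^2}\,|q|^2 .
\]
Now $\det H_0=\delta^D$. Together with Lemma~\ref{lem:step}, this gives an absolute constant $c_0\ge1$ such that, with $\Lambda=(\ell/\epsilon)^{c_0}$,
\[
\Big(\frac{e^{-6D}}{\Lambda r}\Big)^D\le\det H_N\le\Lambda^N\delta^D .
\]
Take $c=\beta\eta/(20c_0)$. As $\epsilon\ge d^{-c}$, we have $\log\Lambda\le(\eta/8+o(1))\ell$. Also $\log(r\delta)=(-\eta/2+\beta'+o(1))\ell$. Hence
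\[
N\log\Lambda\ \ge\ D\,\big(\eta/2-\beta'-6\beta-\eta/8-o(1)\big)\,\ell\ \ge\ \beta\eta\ell^2/5 .
\]
But the hypothesis on $N$ gives $N\log\Lambda\le2c_0c\,\ell^2=\beta\eta\ell^2/10$, a contradiction.
\end{proof}

\paragraph{A fixed smooth field, and the Wasserstein distance}
We have shown that the output of the ideal run avoids $\mathcal T$ with probability $1-o(1)$. Let $\varrho:\R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to $1$ on an interval of length $1-\ell^{-3}$. Take $U$ uniform on $[0,1]$ and standard Gaussian matrices $(\Xi_j)_{j\in\mathbb Z}$, all independent. For $R>0$, use in \eqref{eq:field} the matrices
\[
G_t=\sum_{j\in\mathbb Z}\varrho(Rt+U-j)\,\Xi_j\,\mathbf 1\{\|\Xi_j\|\le3\sqrt B\}.
\]
Every realization of $\tV$ is smooth and satisfies \eqref{eq:small}, by Lemma~\ref{lem:adm}.

Run the sampler on this field. List the matrices $\Xi_{\lfloor Rt_k+U\rfloor}$ in the order in which their indices first appear, and pad the list to length $N$ with fresh Gaussian matrices. The listed matrices are independent standard Gaussians, independent of $U$ and of the sampler's randomness. Use them as $G^1,\dots,G^N$ in the ideal run. By induction on $k$, the two runs coincide if the ideal run satisfies (b), its distinct times differ by more than $1/R$, and $\varrho=1$ at the fractional part of $Rt_k+U$ for each of its times. The third condition fails with probability at most $N\ell^{-3}=o(1)$. The second fails with probability tending to $0$ as $R\to\infty$, since the law of the ideal run does not depend on $R$. Fix $R$ large and average over $U$ and $(\Xi_j)$. Some realization of $\tV$ then has $\mathbb P(Y\notin\mathcal T)\ge0.9$.

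With $\nu$-probability at least $0.9$, a point $x$ satisfies
\[
\big||x_i|-\sqrt n\,y_i(1)\big|\le\ell,\qquad|w_iu_i|\le2\sqrt B,\qquad|w_i|\le2\sqrt{Bn}\qquad\text{for all }i.
\]
Let $x'$ be within distance $r'=2d^{1/2-\eta}$ of such a point. Then $|u_i'-u_i|\le4r'/\sqrt n$, so
\[
\big||x_i'|-\sqrt n\,y_i(1)\big|\le\ell+r'\le r,\qquad|w_i'u_i'|\le r'+8\sqrt B\,r'+2\sqrt B\le r .
\]
Thus $x'\in\mathcal T$. Under any coupling of $X\sim\nu$ and $Y$ we therefore have $|X-Y|>r'$ with probability at least $0.8$. Hence $\W_1(\Law(Y),\nu)\ge0.8\,r'\ge d^{1/2-\eta}$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Put $A_*=AC^{-1}-I$, $\bar A_t=I+t^2A_*$ and $\Psi(t)=tA_*\bar A_t^{-1/2}$. For $t\in[0,1]$ the spectrum of $\bar A_t$ lies in $[\kappa^{-1},\kappa]$.

\begin{lemma}[Regularity of the trajectory]\label{lem:traj}
Under Assumption~\ref{as:tail}, the flow \eqref{eq:flow} satisfies $\dot X_t=\Psi(t)Z+\psi(t)$, where $|\psi(t)|\lesssim1$ and
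\[
\|\psi(t)-\psi(s)\|_{L^2}\lesssim\frac{t-s}{s(1-t)},\qquad0<s<t<1 .
\]
\end{lemma}
\begin{proof}
The change of variables $x\mapsto C^{-1/2}x$ replaces $(C,A,h)$ by $(I,AC^{-1},h(\sqrt C\,\cdot))$. The new Hessian $\sqrt C\nabla^2h\sqrt C$ is symmetric and similar to $C\nabla^2h$, so its norm is at most $L$. Changing back costs a factor $\|C\|^{1/2}$. We may therefore assume $C=I$, and we write $\gamma=\gamma_I$.

For a matrix $0\preceq R\preceq I$ let $\Gamma_Rf(z)=\E f(Rz+(I-R^2)^{1/2}\xi)$, with $\xi\sim\gamma$. These are self-adjoint Markov operators for $\gamma$, and $\Gamma_R\Gamma_{R'}=\Gamma_{RR'}$ when $R$ and $R'$ commute. Add a constant to $h$ so that $F=e^{h(A^{1/2}\cdot)}$ has $\int F\,d\gamma=1$, and put
\[
R_t=tA^{1/2}\bar A_t^{-1/2},\qquad f_t=\Gamma_{R_t}F,\qquad g_t=\Gamma_{R_t}\big(F\,(\nabla h)(A^{1/2}\cdot)\big),\qquad m_t=g_t/f_t .
\]
When $h=0$, the vectors $A^{-1/2}X$ and $\bar A_t^{-1/2}(tX+\sqrt{1-t^2}Z)$ are standard Gaussian with cross-covariance $R_t$. Tilting by $F$ shows that $\bar A_t^{-1/2}$ pushes $p_t$ forward to $f_t\gamma$. Since $\nabla f_t=R_tA^{1/2}g_t$,
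\[
V(t,x)=tA_*\bar A_t^{-1}x+A\bar A_t^{-1}m_t(\bar A_t^{-1/2}x).
\]
The function $m_t$ is an average of $\nabla h$ under a tilted Gaussian law, so $|m_t|\le L$. Its derivative is $(\E\nabla^2h+\operatorname{Cov}\nabla h)A^{1/2}R_t$ under the same law, so $\Lip m_t\le\sqrt\kappa(L+L^2)$. Hence $V$ is continuous and uniformly Lipschitz in $x$. As $p_t$ solves the continuity equation with velocity $V$, the flow is well posed and $X_t\sim p_t$ \citep{AC}.

The process $\zeta_t=\bar A_t^{-1/2}X_t$ has law $f_t\gamma$, starts at $Z$, and has bounded velocity $A\bar A_t^{-3/2}m_t(\zeta_t)$. The decomposition holds with
\[
\psi(t)=\Psi(t)(\zeta_t-Z)+A\bar A_t^{-1}m_t(\zeta_t),
\]
which is bounded. The matrices here are Lipschitz in $t$, and $m_s$ is Lipschitz in space. It remains to bound $\|m_t(\zeta_t)-m_s(\zeta_t)\|_{L^2}$.

Let $\Delta=\log R_t-\log R_s$. From $\frac{d}{dt}\log R_t=t^{-1}\bar A_t^{-1}$ we get $0\preceq\Delta\preceq\kappa(t-s)s^{-1}I$. Also
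\[
-\log R_t\succeq\tfrac12(I-R_t^2)=\tfrac12(1-t^2)\bar A_t^{-1}\succeq\frac{1-t}{2\kappa}\,I .
\]
So $R'=R_te^{\tau\Delta}\preceq I$ for $\tau=s(1-t)/(2\kappa^2(t-s))$. In terms of the semigroup $T_u=\Gamma_{e^{-u\Delta}}$ we have $\Gamma_{R_t}-\Gamma_{R_s}=(T_\tau-T_{\tau+1})\Gamma_{R'}$. By Proposition~\ref{prop:stein}, this operator has norm at most $2/\tau$ on $L^4(\gamma)$.

Since $\log F$ is $\sqrt\kappa L$-Lipschitz and $\int F\,d\gamma=1$, Gaussian concentration gives $\|F\|_{L^4(\gamma)}\lesssim1$ and $\|1/F\|_{L^2(\gamma)}\lesssim1$. Jensen's inequality gives $\|1/f_t\|_{L^2(\gamma)}\le\|1/F\|_{L^2(\gamma)}$. By Cauchy--Schwarz,
\[
\|m_t(\zeta_t)-m_s(\zeta_t)\|_{L^2}^2=\int\frac{|(g_t-g_s)-m_s(f_t-f_s)|^2}{f_t}\,d\gamma
\le\Big(\frac{4L\|F\|_{L^4(\gamma)}}{\tau}\Big)^2\|1/f_t\|_{L^2(\gamma)}\lesssim\tau^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}[Localized quadrature]\label{lem:weights}
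The weights \eqref{eq:weights} satisfy $\sum_{j=1}^{3J-1}b_{ij}g(\vartheta_j)=\int_0^{\vartheta_i}g$ for every odd trigonometric polynomial $g$ of degree at most $J$. Moreover, for $1\le i\le3J$ and $1\le\lambda\le\sqrt J$,
\[
\sum_j|b_{ij}|\lesssim1,\qquad\sum_j|b_{ij}|\,e^{\lambda(\vartheta_j-\vartheta_i)}\lesssim\frac1\lambda .
\]
\end{lemma}
\begin{proof}
The trigonometric polynomial $\cos^{2J}(u/2)$ has degree $J$, and its Fourier coefficients sum to $1$. So $\mathcal K$ has degree $3J$, and its Fourier coefficients of order $|l|\le J$ equal $1$. The trapezoidal rule with $6J$ nodes is exact in degree $4J$. Hence $g(u)=\frac1{6J}\sum_{j=1-3J}^{3J}\mathcal K(u-\vartheta_j)g(\vartheta_j)$. Using that $g$ is odd and integrating gives the first claim.

Integrals of the Dirichlet kernel over subintervals of $[0,\pi]$ are bounded by an absolute constant. On $[0,\pi]$ the factor $\cos^{2J}(u/2)$ is decreasing and at most $e^{-Ju^2/4}$. By the second mean value theorem, $|\int_I\mathcal K|\lesssim e^{-Ju^2/4}$ for every interval $I$ of length at most $\pi$ at distance $u$ from $2\pi\mathbb Z$. Both integrals in $b_{ij}$ are of this form with $u\ge(\vartheta_j-\vartheta_i)_+$, so
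\[
|b_{ij}|\lesssim J^{-1}\exp\big(-J(\vartheta_j-\vartheta_i)_+^2/4\big).
\]
This bounds the first sum. For $u\ge0$ we have $\lambda u-Ju^2/4\le4-\lambda u$. So the second sum is $\lesssim J^{-1}\sum_je^{-\lambda|\vartheta_j-\vartheta_i|}\lesssim1/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t(u)=(1-\cos u)/2$ and $g(u)=\frac12\sin u\,\dot X_{t(u)}$. This is an odd, $2\pi$-periodic function with values in $L^2$, and $X_{s_i}=Z+\int_0^{\vartheta_i}g$. Split $g$ according to Lemma~\ref{lem:traj}.

The matrix function $\frac12\sin u\,\Psi(t(u))$ is holomorphic and bounded in a strip about the real axis, with width and bound depending only on $\kappa$. Truncating its Fourier series at degree $J$ approximates the first part of $g$ within $O(e^{-c_1J}\sqrt{\Tr C})$, uniformly in $u$.

The second part, $\frac12\sin u\,\psi(t(u))$, is continuous. Away from $\pi\mathbb Z$ its local Lipschitz constant in $L^2$ is $\lesssim1+\sin^2u/(t(u)(1-t(u)))=5$, so it is globally Lipschitz. Convolution with the kernel of Proposition~\ref{prop:poly}(iii) approximates it within $O(1/J)$. Both approximants are odd, so Lemma~\ref{lem:weights} gives
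\[
\Big\|X_{s_i}-Z-\sum_jb_{ij}g(\vartheta_j)\Big\|_{L^2}\lesssim e^{-c_1J}\sqrt{\Tr C}+\frac1J .
\]

Put $r_i^k=\|Y_i^k-X_{s_i}\|_{L^2}$, and let $\Pi_{ij}=K|b_{ij}|$ for $j<3J$ and $\Pi_{i,3J}=0$. Since $X_{s_j}\sim p_{s_j}$, Assumptions~\ref{as:acc} and~\ref{as:lip} give $\|\tV(s_j,Y_j^k)-V(s_j,X_{s_j})\|_{L^2}\le Kr_j^k+\epsilon$. Therefore, entrywise,
\[
r^{k+1}\le\Pi r^k+\bar\epsilon\,\mathbf 1,\qquad\bar\epsilon\lesssim e^{-c_1J}\sqrt{\Tr C}+J^{-1}+\epsilon,\qquad r^0\lesssim(1+\sqrt{\Tr C})\mathbf 1 .
\]
Apply $\Pi$ repeatedly to the vector $(e^{\lambda\vartheta_j})_j\ge\mathbf 1$. By Lemma~\ref{lem:weights}, there is $K'\ge1$, depending only on $K$, with
\[
\Pi^l\mathbf 1\le e^{\pi\lambda}(K'/\lambda)^l\,\mathbf 1\qquad(l\ge0,\ 1\le\lambda\le\sqrt J).
\]
For $J\ge4K'^2$, the choice $\lambda=2K'$ gives $\sum_l\Pi^l\mathbf 1\lesssim\mathbf 1$. The choice $\lambda=\sqrt k$ gives $\Pi^k\mathbf 1\lesssim k^{-k/3}\mathbf 1$. Hence $r^k_{3J}\lesssim(1+\sqrt{\Tr C})k^{-k/3}+\bar\epsilon$. Since $s_{3J}=1$, this is the stated error bound. For the complexity, take $k$ a large multiple of $m/\log m$ and $J\ge k$ a large multiple of $m+\epsilon_0^{-1}$.
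\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}
\begin{proof}
Let $Z,Z'$ be the two Gaussian vectors, $t=d^{-1/4}$ and $\mathcal E=\tV-V$. Here $A_*=A-I$ has norm at most $\frac12$. Define
\[
\mathcal M(w)=\frac{\tV(t,Z'+tw)-\tV(t,Z')}{t^2}=A_*\bar A_t^{-1}w+\frac{\mathcal E(t,Z'+tw)-\mathcal E(t,Z')}{t^2}.
\]
This map is $\frac34$-Lipschitz. Let $w=P(A_*)Z$ for a polynomial $P$ with $\|P(A_*)\|\le2$. Then $Z'+tw\sim\mathcal N(0,I+t^2P(A_*)^2)$, which is within $O(t^2\sqrt d)=O(1)$ of $p_t$ in $\W_2$. By \eqref{eq:small}, $\|\mathcal E(t,Z'+tw)\|_{L^2}\lesssim t$, and the same holds for $w=0$. Thus
\[
\|\mathcal M(w)-A_*w\|_{L^2}\lesssim t^2\sqrt d+t^{-1}\lesssim d^{1/4}.
\]
Put $J=\lceil\log_2d\rceil$, $w_{J+1}=0$ and $w_k=\binom{1/2}{k}Z+\mathcal M(w_{k+1})$ for $k=J,\dots,0$. This takes at most $J+2$ evaluations. With $A_*$ in place of $\mathcal M$, every iterate has the form $P(A_*)Z$ with $\|P(A_*)\|\le2$, and the last is within $2^{-J}\sqrt d$ of $A^{1/2}Z$ in $L^2$. Summing the one-step errors against the powers of $\frac34$ gives $\|w_0-A^{1/2}Z\|_{L^2}\lesssim d^{1/4}$.
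\end{proof}

\section{Relation to the 1-rectified flow}\label{app:rect}
For the interpolation $\tau X+(1-\tau)Z$, put $\sigma=\sqrt{\tau^2+(1-\tau)^2}$ and $t=\tau/\sigma$. Its velocity field is
\[
\hat V(\tau,x)=\frac{\dot\sigma}{\sigma}\,x+\sigma\dot t\;V(t,x/\sigma),\qquad\dot t=\frac{1-\tau}{\sigma^3}\le2\sqrt2 .
\]
Replace $V$ in this formula by the field $\tV$ of Theorem~\ref{thm:lower}. The result is a learned rectified field whose error is at most $3\epsilon$, both in $L^2$ and in Lipschitz norm. A span sampler for it is a span sampler for $\tV$ with the same number of evaluations. So Theorem~\ref{thm:lower} holds for the $1$-rectified flow, with these error bounds in place of \eqref{eq:small}.

\section{Conclusion and future directions}\label{app:concl}
Under the hypotheses of \citet{MW}, a change of solver improves $\sqrt d$ to $\log^2d/\log\log d$, and no span sampler does better. The statement is asymptotic: the threshold $d_0$ in our proof is very large, and we have not tried to reduce it. Three questions remain open.
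\begin{itemize}
\item Injected noise. Proposition~\ref{prop:two} beats the lower bound at accuracy $d^{1/4}$ on the hard instances. We do not determine the complexity of stochastic samplers at fixed accuracy on the full class.
\item Further structure of the learned field. The hard field is not required to be a gradient, and we give no bound on its time derivative. Assumptions~\ref{as:acc} and~\ref{as:lip} ask for neither. Imposing one of them might lower the complexity.
\item Dependence on the accuracy. Corollary~\ref{cor} is sharp in $d$ at fixed $\epsilon_0$. We do not claim that the term $\epsilon_0^{-1}$ in Theorem~\ref{thm:upper} is optimal.
\end{itemize}

\end{document}
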